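\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Real}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Non-crossing characteristics for HJB equations]{On classical solutions and non-crossing characteristics for Hamilton--Jacobi--Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Bansil and M\'esz\'aros on the global $C^{1,1}_{\rm loc}$ well-posedness of first order Hamilton--Jacobi--Bellman equations. A single monotone quantity shows that characteristics do not cross. This replaces the regularity theory of convex control problems, and shows that the solution is of class $C^2$.
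\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$, and let $H\in C^2(\R^d\times\R^d)$ and $G\in C^2(\R^d)$ have bounded second derivatives, with $H(x,\cdot)$ convex for every $x$. These assumptions are in force throughout. We study the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJ}
\left\{
\begin{array}{ll}
-\pa_t u(t,x)+H(x,\pa_x u(t,x))=0, & (t,x)\in(0,T)\times\R^d,\\
u(T,x)=G(x), & x\in\R^d.
\end{array}
\right.
\end{equation}
When
\begin{equation}\label{def:H}
H(x,p)=\sup_{v\in\R^d}\{p\cdot v-L(x,-v)\}
\end{equation}
for a continuous Lagrangian $L$, convex in $v$, this is the dynamic programming equation for the value function
\begin{equation}\label{eq:control}
V(t,x):=\inf\left\{\int_t^T L(\gamma(s),\dot\gamma(s))\,\dd s+G(\gamma(T)):\ \gamma\in C^1([t,T];\R^d),\ \gamma(t)=x\right\}.
\end{equation}

Characteristics produce a classical solution of \eqref{eq:HJ} for short times (see \cite[Chapter 1]{CS} or \cite[Section 2.1]{Ber}), but later they may cross. The best known setting in which singularities never appear is the fully convex one, where $G$ is convex and $L$ is jointly convex (cf. \cite{CS,Goe}). Bansil and M\'esz\'aros \cite{BMa} found conditions for global regularity which require neither of these properties. To state them, write $\Real A:=\frac12(A+A^\top)$, use the operator norm for matrices, and set
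\[
\begin{aligned}
\lambda_0&:=\inf_{x,p}\lambda_{\min}(\Real\pa_{xp}H(x,p)), &\qquad \lambda_H&:=\sup_{x,p}\lambda_{\max}(\pa_{xx}H(x,p)),\\
\lambda_G&:=\inf_{x}\lambda_{\min}(\pa_{xx}G(x)), & M&:=\norm{\pa_{pp}H}_\infty.
\end{aligned}
\]
The first assertion below is their main result, \cite[Theorem 3.4]{BMa}.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{ass:main}
\lambda_0^2\ge M\lambda_H,\qquad \lambda_0+\sqrt{\lambda_0^2-M\lambda_H}+M\lambda_G\ge0,
\end{equation}
and that $\lambda_H\le0$ or $\lambda_0\ge0$. Then, for every $T>0$, problem \eqref{eq:HJ} has exactly one solution $u$ in $C^{1,1}_{\rm loc}([0,T]\times\R^d)$.

Moreover, $u\in C^2([0,T]\times\R^d)$, the Hessian $\pa_{xx}u$ is bounded, and $u=V$ whenever \eqref{def:H} holds.
\end{thm}

The proof in \cite{BMa} is a reduction to the fully convex setting by the canonical transformation $(x,p)\mapsto(x,p-\alpha x)$. The number $\alpha$ is an infimum of roots of a family of quadratic polynomials, and these roots are compared in two separate cases. Convex duality \cite[Theorem 33.1]{RocBook} then shows that the transformed Lagrangian is convex. The regularity itself is imported from \cite[Theorem 7.4.13]{CS}, and so rests on the convexity and semiconcavity of value functions. The choice of $\alpha$ can be shortened by bounding the whole family of polynomials by a single one, as the same authors do for mean field games in \cite[Theorem 2.9]{BMb}. We borrow this device. On its own, however, it leaves all of the analysis to the convex theory.

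\medskip

The point of this note is that one differentiation can replace that theory. Let $\xi$ and $\eta$ be the differences between the positions and between the momenta of two characteristics. For explicit constants $\alpha$ and $k$, the quantity
\begin{equation}\label{eq:Qintro}
Q(t)=\xi\cdot\eta+(\alpha+e^{-kt})|\xi|^2
\end{equation}
is non-increasing, and it is strictly positive at $t=T$. Since $Q$ vanishes wherever $\xi$ does, the two characteristics cannot meet. The method of characteristics therefore works on all of $[0,T]$ at once.

The well-posedness proof uses only the existence and $C^1$ regularity of flows of ODEs, Gr\"onwall's inequality and the inverse function theorem. It needs no existence theorem for minimizers, no semiconcavity estimate, no convex duality and no viscosity comparison principle. It also gives \cite[Corollary 1.2]{BMa} with an explicit constant and without strong convexity in $p$.

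\begin{cor}\label{cor:main}
Let $a\ge(2+\norm{D^2G}_\infty)^2\norm{D^2H}_\infty$. Under the standing assumptions alone, the conclusions of Theorem \ref{thm:main} hold when $H$ is replaced by either of
\[
H(x,p)+a\,x\cdot p\qquad\text{and}\qquad H(x,p)-\frac a2|x|^2.
\]
\end{cor}

\begin{rmk}
Equation (1.1) of \cite{BMa} is printed with $+\pa_tu$. The sign in \eqref{eq:HJ} is the intended one: it matches \eqref{eq:control}, and it is the sign used in the proof of \cite[Theorem 1.1]{BMa}. With the other sign, the admissible data $H=\frac12|p|^2$ and $G=\frac12|x|^2$ would give the solution $|x|^2/(2(1-T+t))$, which blows up at $t=T-1$.
\end{rmk}

Several ingredients of our argument come from earlier work.
\begin{itemize}
\item For concave-convex Hamiltonians, the monotonicity of $\xi\cdot\eta$ goes back to Rockafellar \cite{Roc}. In that setting, Rockafellar and Wolenski \cite{RW} showed that the Hamiltonian flow transports the subdifferential of the value function, and Goebel \cite{Goe} proved that the value function has a Lipschitz gradient when the data do. These are the closest precedents for our method. The same pairing is used for monotone forward-backward systems \cite{PW,MM}.
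\item The weight in \eqref{eq:Qintro} is suggested by the classical comparison of Riccati equations (cf. \cite{Reid}). Its decaying term is what turns monotonicity directly into a lower bound on $|\xi|$, even when \eqref{ass:main} holds with equalities or $\pa_{pp}H$ is singular.
\item The construction of a solution from non-crossing characteristics and the verification argument are classical. For uniqueness we use the gradient bound for non-negative functions commonly attributed to Glaeser \cite{Gla}. All three are proved below.
\end{itemize}

\medskip

Section \ref{sec:lag} shows, by means of the action, that separation of characteristics implies well-posedness. Section \ref{sec:ham} proves the separation and deduces Theorem \ref{thm:main} and Corollary \ref{cor:main}.

\section{Characteristics and classical solutions from the Lagrangian perspective}\label{sec:lag}

For $y\in\R^d$, the characteristic $(X_t(y),P_t(y))$ is the solution of
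\begin{equation}\label{eq:char}
\dot X=-\pa_pH(X,P),\qquad \dot P=\pa_xH(X,P),\qquad (X_T,P_T)=(y,\nabla G(y)).
\end{equation}
The vector field and the terminal condition are $C^1$ and globally Lipschitz. Hence the solution exists for all times, and $X,P,\dot X,\dot P$ are $C^1$ in $(t,y)$. By Gr\"onwall's inequality there is $K>0$ such that
\begin{equation}\label{eq:lip}
|X_t(y)-X_t(z)|+|P_t(y)-P_t(z)|\le K|y-z|,\qquad t\in[0,T],\ y,z\in\R^d.
\end{equation}
Well-posedness follows from a reverse inequality for the positions.

\begin{prop}\label{prop:char}
Suppose that, for some $c>0$,
\begin{equation}\label{eq:sep}
|X_t(y)-X_t(z)|\ge c|y-z|,\qquad t\in[0,T],\ y,z\in\R^d.
\end{equation}
Then
\begin{enumerate}
\item[(i)] problem \eqref{eq:HJ} has a solution $u\in C^2([0,T]\times\R^d)$ with $\pa_{xx}u$ bounded;
\item[(ii)] there is no other solution in $C^{1,1}_{\rm loc}([0,T]\times\R^d)$;
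\item[(iii)] if \eqref{def:H} holds, then $u=V$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By \eqref{eq:sep}, the map $X_t$ is injective, has closed range and has an invertible differential everywhere. Its range is thus also open, so it equals $\R^d$. By the inverse function theorem, $(t,y)\mapsto(t,X_t(y))$ is a $C^1$ diffeomorphism of $[0,T]\times\R^d$. We may therefore define a $C^1$ function $u$, with $u(T,\cdot)=G$, by the action
\begin{equation}\label{def:u}
u(t,X_t(y)):=G(y)-\int_t^T\big(P_s\cdot\dot X_s+H(X_s,P_s)\big)\,\dd s.
\end{equation}
Let a prime denote $\pa_{y_i}$. By \eqref{eq:char},
\[
\big(P\cdot\dot X+H(X,P)\big)'=P'\cdot\dot X+P\cdot\dot X'+\dot P\cdot X'-\dot X\cdot P'=\frac{\dd}{\dd s}(P\cdot X').
\]
Since $P_T\cdot X_T'=G'$, differentiating \eqref{def:u} in $y_i$ gives $\pa_xu(t,X_t)\cdot X_t'=P_t\cdot X_t'$. The vectors $\pa_{y_i}X_t$ form a basis, so we obtain the first of the identities
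\[
\pa_xu(t,X_t)=P_t,\qquad \pa_tu(t,X_t)=H(X_t,P_t).
\]
The second then follows by differentiating \eqref{def:u} in $t$. Thus $u$ solves \eqref{eq:HJ}, and its first derivatives are $C^1$. By \eqref{eq:lip} and \eqref{eq:sep}, the map $\pa_xu(t,\cdot)=P_t\circ X_t^{-1}$ is $K/c$-Lipschitz.

\medskip

(ii) Let $\tilde u$ be a solution in $C^{1,1}_{\rm loc}([0,T]\times\R^d)$ and put $f:=u-\tilde u$. Fix a characteristic and write $g_t:=\pa_xf(t,X_t)$, so that $\pa_x\tilde u(t,X_t)=P_t-g_t$. The equations for $u$ and $\tilde u$ give
\begin{equation}\label{eq:diff}
-\frac{\dd}{\dd t}f(t,X_t)=H(X_t,P_t-g_t)-H(X_t,P_t)+g_t\cdot\pa_pH(X_t,P_t).
\end{equation}
As $0\le\pa_{pp}H\le MI$, the right-hand side lies between $0$ and $\frac M2|g_t|^2$. Since $f(T,\cdot)=0$ and the characteristics cover $[0,T]\times\R^d$, the lower bound shows that $f\ge0$ everywhere.

Let $N>0$ bound both $|\pa_xf|$ and the Lipschitz constant of $\pa_xf$ on the compact tube $\{(t,x):0\le t\le T,\ |x-X_t|\le1\}$. By Taylor's formula,
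\[
0\le f\Big(t,X_t-\frac{g_t}{N}\Big)\le f(t,X_t)-\frac{|g_t|^2}{2N}.
\]
The upper bound for \eqref{eq:diff} now gives $-\frac{\dd}{\dd t}f(t,X_t)\le MNf(t,X_t)$, and so $f(t,X_t)=0$ by Gr\"onwall's inequality. The characteristic was arbitrary, hence $\tilde u=u$.

\medskip

(iii) For any $C^1$ curve $\gamma$, \eqref{eq:HJ} and \eqref{def:H} give
\[
-\frac{\dd}{\dd s}u(s,\gamma(s))=-\pa_xu\cdot\dot\gamma-H(\gamma,\pa_xu)\le L(\gamma,\dot\gamma).
\]
This is Fenchel's inequality, and it is an equality when $\dot\gamma=-\pa_pH(\gamma,\pa_xu)$, in particular along the characteristic through $(t,x)$. Integration over $[t,T]$ yields $u(t,x)=V(t,x)$.
\end{proof}

\begin{rmk}
Continuous dependence on the data also follows. Let $\tilde u$ be the solution for a second pair $(\tilde H,\tilde G)$ to which the proposition applies. The first term on the right of \eqref{eq:diff} becomes $\tilde H(X_t,P_t-g_t)$, so that side is at least $-\norm{H-\tilde H}_\infty$. Integrating, and then exchanging the two pairs, we get
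\[
\norm{u-\tilde u}_\infty\le\norm{G-\tilde G}_\infty+T\norm{H-\tilde H}_\infty.
\]
\end{rmk}

\section{Separation of characteristics from the perspective of Hamiltonian systems}\label{sec:ham}

\begin{defin}
With the convention $(\pa_{xp}H)_{ij}=\pa_{p_i}\pa_{x_j}H$, we set, for $b\in\R$,
\[
S_b:=\pa_{xx}H-2b\Real\pa_{xp}H+b^2\pa_{pp}H.
\]
Thus $w\cdot S_bw$ is the quadratic form of $D^2H$ evaluated at $(w,-bw)$.
\end{defin}

\begin{lem}\label{lem:sep}
Suppose that some $\alpha\in\R$ satisfies $\alpha+\lambda_G\ge0$ and $S_\alpha\le0$ on $\R^d\times\R^d$. Then, for every $T>0$, \eqref{eq:sep} holds with some $c>0$.
\end{lem}

\begin{proof}
Let $k:=2\norm{\pa_{xp}H}_\infty+(2|\alpha|+1)M$ and $b(t):=\alpha+e^{-kt}$. For $t\in[0,T]$ we have
\begin{equation}\label{eq:weight}
S_b=S_\alpha+e^{-kt}\big((\alpha+b)\pa_{pp}H-2\Real\pa_{xp}H\big)\le ke^{-kt}I=-\dot b\,I.
\end{equation}
Fix $y\ne z$, and put $\xi:=X_t(y)-X_t(z)$ and $\eta:=P_t(y)-P_t(z)$. Let $A$, $B$ and $R$ be the averages of $\pa_{xx}H$, $\pa_{xp}H$ and $\pa_{pp}H$ over the segment joining $(X_t(z),P_t(z))$ to $(X_t(y),P_t(y))$. By \eqref{eq:char},
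\[
\dot\xi=-B\xi-R\eta,\qquad \dot\eta=A\xi+B^\top\eta.
\]
Hence $Q:=\xi\cdot(\eta+b\xi)$ satisfies
\begin{align*}
\dot Q&=\xi\cdot A\xi-\eta\cdot R\eta-2b\,\xi\cdot(B\xi+R\eta)+\dot b|\xi|^2\\
&=-(\eta+b\xi)\cdot R(\eta+b\xi)+\xi\cdot\big(A-2b\Real B+b^2R+\dot b\,I\big)\xi\le0,
\end{align*}
because $R\ge0$ and the last matrix is an average of the matrices $S_b+\dot b\,I$, which are non-positive by \eqref{eq:weight}. At the terminal time,
\[
Q(T)=(y-z)\cdot(\nabla G(y)-\nabla G(z))+(\alpha+e^{-kT})|y-z|^2\ge e^{-kT}|y-z|^2.
\]
Using \eqref{eq:lip} and $|b|\le1+|\alpha|$, we conclude that
\[
e^{-kT}|y-z|^2\le Q(t)\le|\xi|\,|\eta+b\xi|\le(1+|\alpha|)K\,|\xi|\,|y-z|.
\]
This is \eqref{eq:sep}, with $c=e^{-kT}/((1+|\alpha|)K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:char}, it suffices to prove \eqref{eq:sep}. If $M=0$, then $X$ is the flow of the Lipschitz vector field $-\pa_pH(\cdot,0)$, and \eqref{eq:sep} follows from Gr\"onwall's inequality. If $M>0$, set
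\[
\alpha:=\frac{\lambda_0+\sqrt{\lambda_0^2-M\lambda_H}}{M}.
\]
The two inequalities in \eqref{ass:main} say that $\alpha$ is real and that $\alpha+\lambda_G\ge0$. Each of the conditions $\lambda_H\le0$ and $\lambda_0\ge0$ gives $\alpha\ge0$. Therefore
\[
S_\alpha\le(\lambda_H-2\lambda_0\alpha+M\alpha^2)I=0,
\]
and Lemma \ref{lem:sep} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take $\alpha:=1+\norm{D^2G}_\infty$. Then $\alpha+\lambda_G\ge0$ and $S_\alpha\le(1+\alpha^2)\norm{D^2H}_\infty I\le aI$. The two modifications of $H$ preserve the standing assumptions, and they lower $S_\alpha$ by $2\alpha aI$ and by $aI$, respectively. In both cases Lemma \ref{lem:sep} and Proposition \ref{prop:char} apply.
\end{proof}

\begin{rmk}
The matrix $S_\alpha(x,p-\alpha x)$ is the Hessian in $x$ of the transformed Hamiltonian $H(x,p-\alpha x)$, which is how it arises in \cite{BMa}. Lemma \ref{lem:sep} thus covers every pair $(H,G)$ which such a transformation makes fully convex. In particular, it also recovers the more general criterion of \cite[Lemma 3.3]{BMa}.
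\end{rmk}

\end{document}
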